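# Two Kinds of Brackets Need Cubic Case-Factor Diagrams and Nearly Cubic Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parses of a sentence of length $n$ under a fixed context free grammar have a case-factor diagram (CFD) with $O(n^3)$ nodes, and hence a linear program of that size. We show that the exponent cannot be lowered, even when the only weights are those of assigning tags to words. Our grammar has four tags and generates the balanced strings on two kinds of brackets. For even $n$, every CFD whose feasible set projects exactly onto the legal tag sequences has $\Omega(n^3)$ nodes, whatever auxiliary variables it uses. Every linear or semidefinite program whose feasible region projects exactly onto the convex hull of these sequences has size at least $n^3/(\log n)^{O(1)}$. Both bounds are unconditional. With one kind of bracket, a linear program of size $O(n)$ suffices.

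## 1 Introduction

This paper concerns the size of representations for weighted parsing. A sentence can have exponentially many parses, but one small object can describe them all and support inference under any choice of weights. McAllester, Collins and Pereira [15] introduced case-factor diagrams (CFDs) as a common form for such objects. They gave a CFD with $O(|G|n^3)$ nodes for a grammar $G$ and a sentence of length $n$.

Their diagram has a Boolean variable for each production, span and split point, so it cannot be made smaller without changing the variables. A weighted grammar, however, does not give these variables independent weights. With fixed binary productions, only $O(n)$ weights are relevant to a sentence, and nearly all of them are weights of tagging a word. Counting variables leaves open a representation of linear size.

One can also leave diagrams behind. Maximum-margin training, one of the motivations in [15], needs a small convex program that optimizes over the parses [19]. Dynamic programs yield linear programs (LPs) of proportional size [14, 18]. But LPs can be exponentially smaller than dynamic programs, as they are for spanning trees [7], and semidefinite programs (SDPs) are more general still.

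We show that neither freedom improves the exponent. We use a single grammar, for balanced strings on two kinds of brackets, and ask only for an exact representation of its tag sequences. A CFD then needs $\Omega(n^3)$ nodes. Our main result is that an LP or SDP needs size $n^3/(\log n)^{O(1)}$. The exponent of the logarithm is a large constant that we do not estimate. These are bounds on representations that serve for all weights, not on the running time of arbitrary parsers.

Several lines of earlier work are relevant. Lee [13] reduced Boolean matrix multiplication to parsing. Abboud, Backurs and Vassilevska Williams [1] reduced clique detection to parsing with a fixed grammar and to bracket edit distance. Those bounds are conditional. We borrow from [1] the idea of comparing three selected substrings in pairs. Unconditional bounds for monotone circuits go back at least to Jerrum and Snir [7]. Komarath, Pandey and Rahul [9] proved the tree width exponent optimal in that model, which addresses the other size bound of [15]. Their cubic bound for the triangle uses quadratically many weights. Our CFD bound uses the Sidon set method [4, 8].

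Lower bounds for general LPs rest on the factorization theorem of Yannakakis [20]. A near-cubic LP bound was recently obtained for spanning trees [21]. We know of no earlier one for the strings of a fixed grammar. For SDPs we follow the method of Lee, Raghavendra and Steurer [12], since strengthened to give exponential bounds for constraint satisfaction [10]. The lower bound in [12, Theorem 1.8] has about half the exponent of the corresponding upper bound, and we can afford no such loss. We also need a hard polytope of very small dimension, so that it fits inside a sentence. Kwan, Sauermann and Zhao [11] found polytopes with at most $v$ vertices, dimension $v^{o(1)}$ and LP size $v^{1-o(1)}$. Ours have polylogarithmic dimension and SDP size at least $v/(\log v)^{O(1)}$. In addition, their vertices are indexed by triples and each coordinate depends on only two members of the triple, which lets a grammar generate them.

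## 2 Tag Sequences and Their Representations

We write $[k]=\{1,\dots,k\}$. Our grammar has four tags $O_0,C_0,O_1,C_1$, which we read as opening and closing brackets of types 0 and 1. Each tag can produce any word. There are seven binary productions, with $b$ ranging over $\{0,1\}$:

$$S\to SS,\qquad S\to O_bC_b,\qquad S\to O_bT_b,\qquad T_b\to SC_b .$$

The legal tag sequences are the nonempty balanced strings. For even $n$ we have $4n$ *terminal variables*, one for each tag and position. Let $W_n\subseteq\{0,1\}^{4n}$ be the set of assignments describing balanced strings. If the words of the sentence are distinct and the binary productions have weight zero, finding the best parse means minimizing an arbitrary linear function over $W_n$.

A CFD $D$ is an expression with shared subexpressions, and $|D|$ counts its distinct subexpressions. It defines a set $F(D)$ of 0/1 vectors as follows. Here $e_z$ is the unit vector of variable $z$, and $X+Y=\{x+y:x\in X,\ y\in Y\}$.

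$$F(\mathsf{unit})=\{0\},\qquad F(\mathsf{empty})=\emptyset,$$
$$F(\mathsf{case}(z,D_1,D_2))=(F(D_1)+\{e_z\})\cup F(D_2),$$
$$F(\mathsf{factor}(D_1,D_2))=F(D_1)+F(D_2).$$

The variable of a case expression may not occur in its branches, and the two parts of a factor expression may not share variables. We say that $D$ *represents* $W_n$ if the projection of $F(D)$ onto the terminal variables is $W_n$. Any other variables are allowed.

**Definition 1** *Let $X$ be a finite nonempty set of real vectors. A set circuit builds sets from arbitrary singletons by binary gates $\cup$ and $+$. We write $\mathrm{un}(X)$ for the least number of union gates in a set circuit for $X$. We write $\mathrm{sdp}(X)$ for the least $r$ such that the convex hull of $X$ is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices.*

If $D$ represents $W_n$ then $\mathrm{un}(W_n)\le|D|$, as we see by projecting the equations above and deleting empty sets. An LP with $r$ inequalities gives an SDP of size $r$ with diagonal matrices, so lower bounds on $\mathrm{sdp}$ apply to LPs.

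The construction in [15] represents $W_n$ with $O(n^3)$ nodes, and [14, 18] give an LP of the same order. With one kind of bracket much less is needed. Let $x_i$ indicate an opening bracket at position $i$. The constraints $0\le x_i\le1$, $\sum_{i\le j}x_i\ge\lceil j/2\rceil$ and $\sum_ix_i=n/2$ form a totally unimodular system, so they describe the convex hull.

A *face* of $X$ is the set of minimizers of a linear function on $X$. We write $X\preceq Y$ if $X$ is obtained from $Y$ by repeatedly taking faces and affine images. The following observation is standard.

**Lemma 1** *If $X\preceq Y$ then $\mathrm{un}(X)\le\mathrm{un}(Y)$ and $\mathrm{sdp}(X)\le\mathrm{sdp}(Y)$.*

**Proof:** In an SDP, a face adds one equation and an affine map is composed with the projection. In a set circuit, we take a face by replacing each set with its minimizers. A sum remains a sum, and a union either remains a union or becomes a copy of one input. For an affine map, we apply its linear part to the singletons and add a constant at the output. ∎

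## 3 Stack Programs

To construct faces of $W_n$ we use a small programming language. Its stack alphabet is of constant size.

**Definition 2** *A stack program is a sequence of steps, each a list of options. An option pops a specified word and then pushes a specified word. A run chooses one option in every step so that, starting from the empty stack, all pops succeed and the stack ends empty. The run set consists of the indicator vectors of the options chosen in runs. The size of a program is the number of options plus the total length of their words.*

**Lemma 2** *For each stack alphabet there is a constant $c$ such that, if a program of size $s$ has a nonempty run set $X$, then $X\preceq W_n$ for all even $n\ge cs$.*

**Proof:** We first turn options into instructions that can each be executed or skipped. Add two clock symbols $c_0,c_1$, with subscripts taken modulo 2. Make every option of step $\tau$ begin by popping $c_\tau$ and end by pushing $c_{\tau+1}$. List the options step by step. Add an initial instruction that pushes the first clock symbol and a final one that pops the last.

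Encode the symbols by binary words of a common even length. Write pushing bit $b$ as an opening bracket of type $b$, and popping it as a closing bracket. Each instruction is now a nonempty word $E$ of even length in which all closers precede all openers.

Let $X'$ be the set of indicator vectors of selections of instructions whose concatenation is balanced. The clock prevents two options of one step from both being selected. Thus the selections that use one option per step, together with the initial and final instructions, form a face. This gives $X\preceq X'$.

It remains to show $X'\preceq W_n$. Temporarily use four bracket types $(\sigma,b)\in\{0,1\}^2$. The letters of the instructions have $\sigma=0$, and letters with $\sigma=1$ are called *idle*. For an instruction $E$ of length $2h$, let $I$ consist of $h$ idle openers followed by their matching closers. The pair in positions $j\le h$ and $2h+1-j$ takes its bit $b$ from $E_j$ if $E_j$ is an opener, and from $E_{2h+1-j}$ otherwise. If $E_j$ is an opener then so is $E_{2h+1-j}$. Hence $E$ and $I$ have the same bit wherever they have the same direction.

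Encode an opener of type $(\sigma,b)$ by $O_\sigma O_b$ and a closer by $C_bC_\sigma$. A string is balanced exactly when its encoding is. Give each position of each instruction a cell of two tag positions. The *intended* strings are the balanced ones that contain, for each instruction, the encoding of $E$ or of $I$. We isolate them by four restrictions. Each imposes equality in linear inequalities that are valid on the current set and tight on the intended strings, so each gives a face.

1. In each position of a cell, forbid every tag other than those the codes of $E_j$ and $I_j$ put there. If the two letters have the same direction, their codes differ in one position, so the cell must hold one of the codes.

2. If the directions differ, the codes have the form $O_\sigma O_b$ and $C_{b'}C_{1-\sigma}$. The mixture $O_\sigma C_{1-\sigma}$ cannot occur in a balanced string. So the indicator that the first tag opens is at most the indicator that the second opens. Equality excludes the other mixture. We now have the balanced four-type strings with $E_j$ or $I_j$ in each position, and the choice is recorded by a terminal variable.

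3. Every prefix has at least as many idle openers as idle closers. Require equality at the end of each instruction. The idle letters of an instruction are then $j$ openers in its first half, matched to $j$ closers in its second half. If $j>0$, the non-idle letters inside the outermost idle pair form a balanced string in which closers precede openers. That string must be empty. So the idle letters fill the central $2j$ positions.

4. Consequently, if position 1 is idle then position $h$ is idle. Require the two indicators to be equal. This forces $j=0$ or $j=h$.

Only the intended strings remain. Since each $I$ is balanced, they project onto $X'$. Their length is $O(s)$. Finally, $W_n\preceq W_{n+2}$ by fixing the last two tags to $O_0C_0$. ∎

The lemma gives an analogue of Greibach's hardest language theorem [6]. For a fixed grammar in Greibach normal form, push the start symbol and then take $n$ steps with one option per production. The assignments describing its strings of length $n$, if there are any, are an affine image of the run set. So, up to a constant factor in $n$, no fixed grammar is harder than ours for either measure of Definition 1.

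## 4 CFDs for Brackets

We first build a program with cubically many runs. A *phase* of length $\ell$ performs one stack action in each of its first $j$ steps and another in each of the remaining $\ell-j$, where the run chooses $j\in\{0,\dots,\ell\}$. A flag kept on top of the stack during the phase records whether the switch has happened. A phase has size $O(\ell)$. The indicator of $j\ge\tau$ is an option of step $\tau$, so the indicator of $j=\tau$ is an affine function of the run.

Consider the following program on symbols $\alpha,\beta,\gamma$.

| Length of phase | First action | Second action | Value of $j$ |
|---|---|---|---|
| single step | push $\alpha^d$ | | |
| $d$ | push $\alpha$ | push $\beta$ | $x$ |
| $2d$ | push $\beta$ | none | $s_1$ |
| single step | pop $\beta^d$ | | |
| $d$ | pop $\beta$ | push $\gamma$ | $y$ |
| $2d$ | push $\gamma$ | none | $s_2$ |
| single step | pop $\gamma^d$ | | |
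| $d$ | pop $\gamma$ | pop $\alpha$ | $z$ |
| $2d$ | pop $\alpha$ | none | $s_3$ |

Counting each symbol forces $s_1=x+y$, $s_2=y+z$ and $s_3=x+z$. Conversely, every $w=(x,y,z)\in\{0,\dots,d\}^3$ gives a run. Let $v(w)$ be the concatenation of the unit vectors indexed by the values of the six forms

$$x,\quad y,\quad z,\quad x+y,\quad y+z,\quad x+z .$$

The set $X$ of all $v(w)$ is an affine image of the run set.

**Theorem 3** *For even $n$, the smallest CFD representing $W_n$ has $\Theta(n^3)$ nodes.*

**Proof:** The upper bound is from [15]. The program has size $O(d)$, so by Lemmas 1 and 2 it suffices to show $\mathrm{un}(X)\ge(d+1)^3/2$ for $d\ge1$.

We claim that $X$ is a Sidon set, meaning that $v(a)+v(b)=v(w)+v(w')$ implies $w\in\{a,b\}$. The equation says that each of the six forms vanishes on $w-a$ or on $w-b$. A vector with at least two nonzero coordinates is a root of at most two forms. A vector with one nonzero coordinate is a root of three, only one of which is a sum. So two nonzero vectors cannot account for all six forms. This proves the claim.

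Take a set circuit for $X$ in which every gate leads to the output. The set $X_g$ at a gate $g$ has a translate $X_g+\{y_g\}$ inside $X$. A Sidon set contains no sum of two sets that both have at least two elements. It follows that $y_g$ is unique when $|X_g|\ge2$, and that every sum gate has a singleton input.

Given $v\in X$, walk down from the output, maintaining $|X_g|\ge2$ and $v-y_g\in X_g$. At a sum gate, take the input that is not a singleton. At a union gate, take an input containing $v-y_g$, and stop if it is a singleton. The walk stops on an input wire of a union gate, and that wire determines $v$. Hence $|X|\le2\,\mathrm{un}(X)$. ∎

## 5 Semidefinite Programs for Brackets

We now turn to the main result.

**Theorem 4** *There is an absolute constant $C$ such that $\mathrm{sdp}(W_n)\ge n^3/(\log n)^C$ for all sufficiently large even $n$.*

The proof constructs a hard set indexed by triples of short labels, and then generates that set by a stack program. All expectations in this section are over uniform distributions.

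**A Quadratic Function and a Test.** Consider Boolean arrays with $k$ columns, whose rows are indexed by a disjoint union $Q=Q_1\cup Q_2\cup Q_3$. A multilinear monomial is *$t$-light* if, for some $\ell\in[3]$, it has at most $t$ variables from each row in $Q_\ell$. Nothing is required of the other two groups of rows. A function is $t$-light if it is a linear combination of $t$-light monomials.

**Lemma 5** *There are a fixed finite set $Q=Q_1\cup Q_2\cup Q_3$ and a constant $c$ with the following property. For every integer $t\ge2$ there are $k\le t^c$ and functions $f:\{0,1\}^{Q\times[k]}\to[0,1]$ and $\theta:\{0,1\}^{Q\times[k]}\to[-1,1]$, depending only on the row sums, such that:*

1. *$f$ is a polynomial of degree at most two in the row sums;*
2. *$\mathbb E[\theta f]\ge t^{-c}$;*
3. *$\mathbb E[\theta h^2]\le0$ for every $t$-light function $h$.*

Thus $\theta$ separates $f$ from all sums of squares of light functions, with an inverse polynomial margin. We prove the lemma in the appendix.

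**Labels.** Let $N$ be large and put $t=\lceil2\log_2N\rceil$. Take $k,f,\theta$ from Lemma 5 and set

$$\varepsilon=t^{-c},\qquad J=\left\lceil\frac5\varepsilon\ln\frac{128N^3}{\varepsilon^2}\right\rceil,\qquad L=|Q|kJ,\qquad m=2kL .$$

The numbers $1/\varepsilon$, $J$, $L$ and $m$ are all $(\log N)^{O(1)}$. In particular $m<N$.

**Lemma 6** *There are $k$-element sets $u_1,\dots,u_N\subseteq[m]$ such that, for every $U\subseteq[m]$ with $|U|\le L$, fewer than $L$ indices $i$ have $|U\cap u_i|>t$.*

**Proof:** Choose the sets independently and uniformly. We may assume $|U|=L$. For fixed $U$ and $i$, the probability that $|U\cap u_i|>t$ is at most $\binom Lt(k/m)^t\le2^{-t}\le N^{-2}$. The probability that some $U$ has $L$ such indices is therefore at most $m^LN^LN^{-2L}<1$. ∎

For $x=(i_1,i_2,i_3)\in[N]^3$ define $\Phi(x)$ by

$$\Phi(x)_{\ell,\ell',s,s'}=\mathbf 1[s\in u_{i_\ell}]\,\mathbf 1[s'\in u_{i_{\ell'}}]\qquad(1\le\ell\le\ell'\le3,\ \ s,s'\in[m]).$$

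Let $X_N$ be the set of these vectors. It has at most $N^3$ points and $6m^2$ coordinates.

**The Lower Bound.** We use the factorization theorem for SDPs [3, 5] in the following form. For any finite family of affine functions $g_\chi$ that are nonnegative on $X$, there are positive semidefinite matrices $A_x,B_\chi$ of order $\mathrm{sdp}(X)+1$ with $g_\chi(x)=\mathrm{tr}(A_xB_\chi)$ for all $x\in X$.

As in [12], we will replace $B_\chi$ by the square of a polynomial in a test matrix. We keep the full exponent by discarding the $A_x$ of large trace and then applying Lemma 6 to all three labels.

**Lemma 7** $\mathrm{sdp}(X_N)+1\ge\varepsilon^2N^3/(4608L^3)$.

**Proof:** Let $r=\mathrm{sdp}(X_N)+1$. We may assume $r\le N^3$. For $\chi\in\{0,1\}^{Q\times[m]}$, let $\chi|_x$ be the array with $k$ columns that keeps, in each row of $Q_\ell$, the entries indexed by $u_{i_\ell}$. For fixed $\chi$, its row sums are linear in the indicators $\mathbf 1[s\in u_{i_\ell}]$. So $f(\chi|_x)$ is a nonnegative affine function of $\Phi(x)$, and

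$$f(\chi|_x)=\mathrm{tr}(A_xB_\chi)$$

for positive semidefinite matrices of order $r$.

Restrict to the range of $\mathbb E_xA_x$ and change basis, so that $\mathbb E_xA_x=I$ and the order is at most $r$. Then $\mathrm{tr}B_\chi=\mathbb E_xf(\chi|_x)\le1$. Let $g(x)=1$ if $\mathrm{tr}A_x\le2r$, and $g(x)=0$ otherwise. At least half of the triples have $g(x)=1$. Define

$$R(\chi)=\mathbb E_x\big[g(x)\,\theta(\chi|_x)A_x\big],\qquad P(\chi)=(I+R(\chi))^J,\qquad Z=\mathbb E_\chi\,\mathrm{tr}P^2 .$$

The eigenvalues of $R$ lie in $[-1,1]$. The entries of $R$ have degree at most $|Q|k$ in $\chi$, so those of $P$ have degree at most $L$. We estimate $\mathbb E_\chi\mathrm{tr}(RP^2)$ from both sides.

By property 2 of Lemma 5, $\mathbb E_\chi\mathrm{tr}(RB_\chi)\ge\varepsilon/2$. Since $\mathrm{tr}B_\chi\le1$, the largest eigenvalue of $R$ is at least $\varepsilon/4$ with probability at least $\varepsilon/4$. Hence $Z\ge(\varepsilon/4)(1+\varepsilon/4)^{2J}$. Let $Z_0$ be the contribution to $Z$ of the eigenvalues of $R$ below $\varepsilon/8$. Using $(1+\varepsilon/8)/(1+\varepsilon/4)\le1-\varepsilon/10$ and the choice of $J$, we get

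$$Z_0\le r(1+\varepsilon/8)^{2J}\le re^{-\varepsilon J/5}(1+\varepsilon/4)^{2J}\le\varepsilon Z/32 .$$

Therefore

$$\mathbb E_\chi\mathrm{tr}(RP^2)\ge\frac\varepsilon8(Z-Z_0)-Z_0\ge\frac{\varepsilon Z}{16}.\tag{1}$$

For the upper bound, take the Fourier expansion

$$P=\sum_{|S|\le L}\hat P_S\prod_{e\in S}(1-2\chi_e),\qquad S\subseteq Q\times[m].$$

Call $S$ *heavy* for $x$ if its projection onto $[m]$ meets each of $u_{i_1},u_{i_2},u_{i_3}$ in more than $t$ points. Let $H_x$ be the sum of the terms that are heavy for $x$. By Lemma 6, each $S$ is heavy for at most $L^3$ triples. Parseval's identity gives, in the Frobenius norm,

$$\mathbb E_{x,\chi}\|H_x\|^2\le(L/N)^3Z .$$

Put $a=g(x)A_x^{1/2}P$, $b=g(x)A_x^{1/2}H_x$ and $\eta=2r(L/N)^3$. Since $\mathbb E_xA_x=I$, we have $\mathbb E\|a\|^2\le Z$. Since $g(x)A_x$ has operator norm at most $2r$, we have $\mathbb E\|b\|^2\le\eta Z$.

Fix $x$ and the bits of $\chi$ outside $\chi|_x$. Every entry of $a-b$ is then a $t$-light function of $\chi|_x$. Property 3 gives $\mathbb E[\theta(\chi|_x)\|a-b\|^2]\le0$. Using $|\theta|\le1$ and the Cauchy–Schwarz inequality,

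$$\mathbb E_\chi\mathrm{tr}(RP^2)=\mathbb E\big[\theta(\chi|_x)\|a\|^2\big]\le\mathbb E\big[2\|a\|\|b\|+\|b\|^2\big]\le(2\sqrt\eta+\eta)Z .\tag{2}$$

Together, (1) and (2) imply $\eta\ge(\varepsilon/48)^2$, which is the stated bound. ∎

**The Program.** It remains to place $X_N$ inside a sentence.

**Lemma 8** *$X_N$ is an affine image of the run set of a stack program of size $O(Nm^2)$ on five symbols.*

**Proof:** The symbols are $0$, $1$ and the flags $\mathsf{wait}$, $\mathsf{active}$, $\mathsf{done}$. The *table* of $i$ is the word of $m^2$ bits whose entry $(s,s')$ is $\mathbf 1[s\in u_i]$.

The program has three regions. Each pushes $\mathsf{wait}$, goes through $N$ blocks, and pops $\mathsf{done}$. Every step of a block has two passing options, which replace $\mathsf{wait}$ by itself or $\mathsf{done}$ by itself. The other options in block $i$ are as follows.

- The first step replaces $\mathsf{wait}$ by $\mathsf{active}$.
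- Each of a sequence of reading steps pops $\mathsf{active}$ and one bit, and pushes $\mathsf{active}$. There is one option for each value of the bit. Blocks in regions 1, 2 and 3 have $0$, $m^2$ and $2m^2$ reading steps respectively.
- The last step pops $\mathsf{active}$, pushes copies of the table of $i$, and pushes $\mathsf{done}$. The numbers of copies in the three regions are two, one and zero.

A run activates exactly one block per region. It must complete that block, because $\mathsf{active}$ cannot pass. So runs correspond to triples $(i_1,i_2,i_3)$. Region 2 reads the table of $i_1$, and region 3 reads the tables of $i_2$ and $i_1$.

For $\ell<\ell'$, the coordinate $\Phi_{\ell,\ell',s,s'}$ is a sum over the blocks $j$ of region $\ell'$ with $s'\in u_j$. Its terms are the indicators that block $j$ reads a 1 as entry $(s,s')$ of the table from region $\ell$. For $\ell=\ell'$, it is the sum of the activation indicators of the blocks $j$ with $s,s'\in u_j$. ∎

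**Proof of Theorem 4:** Since $m=(\log N)^{O(1)}$, Lemmas 2 and 8 give $X_N\preceq W_n$ with $N=\lfloor n/(\log n)^{c'}\rfloor$ for a suitable constant $c'$. Now apply Lemmas 1 and 7. ∎

## 6 Conclusions

The cubic CFD for parsing is optimal up to a constant factor for one small grammar, even when only the tag sequences have to be represented. For the same grammar, exact linear and semidefinite formulations can save at most a polylogarithmic factor. We have not determined whether they can save an unbounded factor. By Lemma 2, a formulation of size $o(n^3)$ for two kinds of brackets would give one for the strings of every fixed context free grammar.

## Appendix: Proof of Lemma 5

We construct a finite pairwise model that resists approximation by functions ignoring a variable. We then extend this resistance to functions of degree $t$, and finally pass to Boolean arrays. The first two stages use a classical estimate [2, 17].

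**Lemma 9** *Let $t\ge1$ and $K\ge2t^2$ be integers. There are reals $\nu_0,\dots,\nu_K$ with $\sum_j|\nu_j|\le4t^2/K$ such that $g(1)-g(0)=\sum_j\nu_jg(j)$ for every polynomial $g$ of degree at most $t$.*

**Proof:** Let $M$ be the maximum of $|g|$ on $\{0,\dots,K\}$ and $M'$ the maximum of $|g'|$ on $[0,K]$. Then $|g|\le M+M'/2$ on $[0,K]$. Markov's inequality for derivatives gives $M'\le(2t^2/K)(M+M'/2)$. Hence $|g(1)-g(0)|\le M'\le4t^2M/K$. By the Hahn–Banach theorem, this functional extends with the same norm bound to all functions on $\{0,\dots,K\}$. ∎

A *pairwise model* on $q$ variables has the following parts:

- a finite configuration space $Y=Y_1\times\dots\times Y_q$;
- a feasible subset, defined by constraints on at most two variables each;
- an energy $\Psi$ that is a sum of terms on at most two variables each, and is nonnegative on feasible configurations;
- a marked feasible configuration $p$ with $\Psi(p)=1$.

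A function on $Y$ is *deficient* if it is a sum of functions each of which ignores some variable. The model is *$\delta$-rigid* if $|h(p)|\le\delta$ for every deficient $h$ that satisfies $|h|\le\sqrt\Psi$ on the feasible configurations.

**Lemma 10** *For every $q\ge1$ and $\delta>0$ there is a $\delta$-rigid pairwise model on $q$ variables.*

**Proof:** We use induction on $q$. For $q=1$ take $Y=\{0,1\}$ with no constraints, $\Psi(y)=y$ and $p=1$. A deficient function is constant, and the bound at $y=0$ makes it zero.

Let $q\ge2$. Choose an integer $M\ge2q^2$ with $4q^2(\sqrt M+1)/M\le\delta$. We begin with an unconstrained *base* model. Variable 1 holds $a_1\in\{0,\dots,M\}$ and bits $b_2,\dots,b_q$. Variable $i\ge2$ holds a bit $a_i$. The energy is

$$\Psi_0=a_1+\sum_{i=2}^q\max(a_i,b_i).$$

A *move* is a pair $\mu=\{z,z'\}$ of base configurations that differ in exactly one variable and have the same energy, denoted $\Psi_0(\mu)$. Let $z^j$ have $a_1=j$ and all other entries zero. A configuration with $b=0$ and energy $j\le M$ is joined to $z^j$ by at most $q+1$ moves. First variable 1 sets every $b_i$ to $a_i$. Then each other variable clears its bit. Finally variable 1 clears $b$ and sets $a_1=j$.

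We now force $h$ to be nearly constant across moves. Take a $\delta'$-rigid model on $q-1$ variables, with energy $\Psi'$ and marked configuration $p'$. We choose $\delta'$ below. For each move $\mu$, attach a copy $w^\mu$ of its variables. Give one component of $w^\mu$ to each of the $q-1$ variables that the move leaves unchanged, enlarging their domains accordingly. Require $w^\mu$ to be feasible. If any component of $w^\mu$ differs from its value in $p'$, require also that:

- the base value of each variable is one that it takes in $\mu$;
- every component of every other copy has its value in $p'$.

These requirements are conjunctions of constraints on at most two variables. Set

$$\Psi=\Psi_0+\sum_\mu\Psi_0(\mu)\big(\Psi'(w^\mu)-1\big).$$

If all copies equal $p'$ then $\Psi=\Psi_0$, and we identify the configuration with its base part. In any other feasible configuration, exactly one copy $w^\mu$ differs from $p'$, the base part lies in $\mu$, and $\Psi=\Psi_0(\mu)\Psi'(w^\mu)$. So we have a pairwise model with $p=z^1$.

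Let $h$ be deficient, with $|h|\le\sqrt\Psi$ on feasible configurations. For a move $\mu=\{z,z'\}$, hold the other copies at $p'$ and consider $h(z,w^\mu)-h(z',w^\mu)$. The summands that ignore the moving variable cancel, so this is a deficient function of $w^\mu$. On feasible $w^\mu$ its absolute value is at most $2\sqrt{\Psi_0(\mu)\Psi'(w^\mu)}$. The induction hypothesis gives

$$|h(z)-h(z')|\le2\delta'\sqrt{\Psi_0(\mu)} .\tag{3}$$

Put $\psi(j)=h(z^j)$, so that $|\psi(j)|\le\sqrt j$. For $0\le j\le M-q$, consider the cube with $b=0$, $a_1\in\{j,j+1\}$ and $a_2,\dots,a_q\in\{0,1\}$. The alternating sum of $h$ over this cube is zero, because $h$ is deficient. Join each vertex to the $z^i$ of the same energy and apply (3). This bounds the $q$th difference of $\psi$ at $j$ by $2^{q+1}(q+1)\delta'\sqrt M$ in absolute value.

Let $g$ be the polynomial of degree less than $q$ that agrees with $\psi$ at $0,\dots,q-1$. By summing differences, if $\delta'$ is small enough in terms of $q$ and $M$, then $|g-\psi|\le1$ on $\{0,\dots,M\}$. Since $g(0)=0$ and $g(1)=h(p)$, Lemma 9 gives $|h(p)|\le4q^2(\sqrt M+1)/M\le\delta$. ∎

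Fix a $1/4$-rigid model on six variables. All constants below depend only on this model. Add to $\Psi$ a large multiple of the number of violated constraints, making it nonnegative on all of $Y$. There is a constant $\gamma>0$ such that

$$h\text{ deficient and }|h|\le\sqrt\Psi+2\gamma\text{ on }Y\quad\Longrightarrow\quad|h(p)|\le1/2 .\tag{4}$$

Otherwise a convergent sequence of counterexamples, with $\gamma\to0$, would contradict rigidity.

Let $Q=\{(i,a):i\in[6],\ a\in Y_i\setminus\{p_i\}\}$, and let $Q_\ell$ contain the pairs with $i\in\{2\ell-1,2\ell\}$. We call the coordinates of $\xi\in\mathbb Z^Q$ *counters*, and abbreviate $\xi_{i,p_i}=1-\sum_{a\ne p_i}\xi_{i,a}$. Identify $y\in Y$ with the point $\xi_{i,a}=\mathbf 1[y_i=a]$. Then $p$ is the origin, and $\Psi$ extends to a polynomial of degree at most two in the counters.

The polynomial $\sum_i\sum_{a\in Y_i}\xi_{i,a}(\xi_{i,a}-1)$ vanishes on $Y$ and is at least 2 at every other integer point. Its quadratic part is positive definite. Adding a large multiple of it to the extension of $\Psi$ therefore gives a quadratic polynomial $\varphi$ with

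$$\varphi\ge0\text{ on }\mathbb Z^Q,\qquad\varphi=\Psi\text{ on }Y,\qquad\varphi(0)=1 .$$

Call a function on the grid $\{0,\dots,K\}^Q$ *$t$-light* if it has the form $h_1+h_2+h_3$, where $h_\ell$ is a polynomial of degree at most $t$ in any one counter of $Q_\ell$ when all other counters are fixed.

**Lemma 11** *There is an even constant $c_1$ such that, for $t\ge2$ and $K=c_1t^4$, there are weights $\omega\ge0$ on $\{0,\dots,K\}^Q$ with*

$$\sum_\xi\omega(\xi)\le\frac1{2\gamma^2},\qquad\sum_\xi\omega(\xi)\varphi(\xi)\le\frac12,\qquad h(0)^2\le\sum_\xi\omega(\xi)h(\xi)^2$$

*for every $t$-light $h$.*

**Proof:** Take $c_1\ge4$. Suppose first that $h$ is $t$-light and $|h|\le\sqrt\varphi+\gamma$ on the grid. Then $|h|=O(K)$. For $y\in Y$, let $y^S$ agree with $y$ on $S$ and with $p$ elsewhere, and put

$$h^*(y)=\sum_{S\subseteq[6]}(-1)^{|S|}h(y^S).$$

The function $h-h^*$ is deficient on $Y$, and $h^*(y)=0$ whenever some $y_i=p_i$.

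For any other $y$, set all counters except the six counters $(i,y_i)$ to zero. Let $U_\ell$ take the difference between the values 1 and 0 in both remaining counters of $Q_\ell$. Let $V_\ell$ instead apply the weights $\nu$ of Lemma 9 to both. Then $h^*(y)=U_1U_2U_3h$ and $(U_\ell-V_\ell)h_\ell=0$. Operators on different counters commute, so

$$(U_1-V_1)(U_2-V_2)(U_3-V_3)h=0 .$$

The absolute values of the coefficients sum to 4 for $U_\ell$, and to at most $16t^4/K^2\le1$ for $V_\ell$. Each of the seven terms of the expansion other than $U_1U_2U_3h$ contains some $V_\ell$. Thus

$$|h^*(y)|=O(t^4/K^2)\cdot O(K)=O(1/c_1).$$

This is why each group has two variables: two differences are needed to overcome the linear growth of $\sqrt\varphi$. Choose $c_1$ so that $|h^*|\le\gamma$. Applying (4) to $h-h^*$ gives $|h(0)|\le1/2$.

Evaluation at the origin therefore has norm at most $1/2$ on the $t$-light functions, under the norm $\max_\xi|h(\xi)|/(\sqrt{\varphi(\xi)}+\gamma)$. By the Hahn–Banach theorem there are coefficients $\lambda$ with $\sum|\lambda|(\sqrt\varphi+\gamma)\le1/2$ and $h(0)=\sum\lambda h$ for all $t$-light $h$. Put $\omega=|\lambda|/(\sqrt\varphi+\gamma)$. Then $\sum\omega(\sqrt\varphi+\gamma)^2\le1/2$, which gives the first two inequalities. The third follows by Cauchy–Schwarz. ∎

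**Proof of Lemma 5:** Take $K$ and $\omega$ from Lemma 11, and let $k=K^2$. For an array $y\in\{0,1\}^{Q\times[k]}$, let $\xi(y)$ be its vector of row sums, each reduced by $k/2$. Let $\pi$ be the distribution of $\xi(y)$ for uniform $y$. Since $K=\sqrt k$, the usual estimate of binomial coefficients near the center gives $\pi(\xi)=\Omega(K^{-|Q|})$ throughout the grid.

Extend $\omega$ by zero outside the grid, and define

$$f(y)=\kappa_1\,\varphi(\xi(y)),\qquad\theta(y)=\kappa_2\,\frac{\mathbf 1[\xi(y)=0]-\omega(\xi(y))}{\pi(\xi(y))}.$$

We can ensure $0\le f\le1$ and $|\theta|\le1$ with $\kappa_1=\Omega(k^{-2})$ and $\kappa_2=\Omega(K^{-|Q|})$. Property 1 holds by construction. Also $\mathbb E[\theta f]=\kappa_1\kappa_2(1-\sum\omega\varphi)\ge\kappa_1\kappa_2/2$. So property 2 and the bound $k\le t^c$ hold for a large enough constant $c$.

For property 3 we use symmetrization [16]. Let $h$ be a $t$-light function of the array, and fix $y$ with $\xi(y)=0$. Given a grid point $\xi$, form $y'$ by changing $\xi_\alpha$ randomly chosen zeros of each row $\alpha$ to ones, independently across rows. Put $\bar h_y(\xi)=\mathbb E\,h(y')$.

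The probability that $j$ specified zeros of row $\alpha$ are all changed is a polynomial of degree $j$ in $\xi_\alpha$. Hence $\bar h_y$ is $t$-light on the grid. Lemma 11 and Jensen's inequality give

$$h(y)^2=\bar h_y(0)^2\le\sum_\xi\omega(\xi)\,\bar h_y(\xi)^2\le\sum_\xi\omega(\xi)\,\mathbb E\,h(y')^2 .$$

Now average over all $y$ with $\xi(y)=0$. For each $\xi$, the array $y'$ becomes uniform among the arrays with counters $\xi$. Thus

$$\mathbb E[h(y)^2\mid\xi(y)=0]\le\sum_\xi\omega(\xi)\,\mathbb E[h(y)^2\mid\xi(y)=\xi],$$

which says that $\mathbb E[\theta h^2]\le0$. ∎
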